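\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{The Limits of Rate-Free Efficiency for Complier Causal Effects under One-Sided Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A randomized trial with one-sided noncompliance identifies every functional of the compliers' two outcome distributions. Tang, Ma and Zhao (2025) showed that one family of functionals, the complier general causal effects, can be estimated efficiently from nuisance estimators that converge arbitrarily slowly. We ask which other complier estimands have this rate-free property. For every quadratic estimand, we determine the minimax error of its quadratic term up to constants, at every sample size and nuisance accuracy. This yields a necessary and sufficient condition on the nuisance rate for efficiency. Let $N(\epsilon)$ be the smallest $L_2$-norm of a kernel that approximates the second derivative of the estimand within $\epsilon$ in cut norm. The estimand is rate-free if $N(\epsilon)=o(1/\epsilon)$, and only if $N(\epsilon)=O(1/\epsilon)$. The same exponent is necessary for all smooth estimands. The proofs rest on Grothendieck's inequality and need neither smooth densities nor a diagonal form. The criterion involves the nevertakers, although the estimand does not. For a chi-square distance between complier outcome distributions, it is decided by the nevertakers' tail exponent, with threshold $3/2$.
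\end{abstract}

\section{Introduction}\label{sec:intro}

Participants in a randomized trial may decline the treatment offered to them. If the control arm cannot obtain the treatment, noncompliance is one-sided, and the population divides into compliers and nevertakers. The trial then identifies the average effect among compliers (Imbens and Angrist, 1994). It also identifies the distribution of each of their potential outcomes, jointly with covariates (Imbens and Rubin, 1997; Abadie, 2003).

Tang, Ma and Zhao (2025) make two points about this design. First, its likelihood has five nonparametric components, and every functional of them is identified. Second, their complier general causal effect (CGCE) can be estimated efficiently whenever the nuisance estimators are consistent in $L_2$. They call this property \emph{rate-free}. For average effects with known assignment probabilities, it appears earlier in Wager et al.\ (2016) and Chernozhukov et al.\ (2018). The two points together raise a question: which of the identified functionals are rate-free?

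The literature describes two extremes. At one are pairwise comparisons with a square-integrable kernel, which are accessible to U-statistics; Chen and Cui (2026) develop their efficiency theory with an instrument. At the other are functionals such as the integral of a squared density. For these, Balakrishnan, Kennedy and Wasserman (2023) show that a pilot estimate with error $r$ leaves an unavoidable error of order $r^2$, so efficiency requires $r=o(n^{-1/4})$. Jin and Syrgkanis (2024) and Jin, Mackey and Syrgkanis (2025) prove related bounds for particular treatment effects. Higher-order orthogonal moments lower the sufficient rate when they exist (Bonhomme et al., 2026). Between the extremes lies the minimax theory of quadratic functionals (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990; Fan, 1991; Robins et al., 2009). Its lower bounds use a basis, or a system of disjoint bumps, in which the functional separates into independent pieces. A general estimand need not have such coordinates that also respect the positivity of the likelihood components.

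In this paper, we answer the question for quadratic estimands. Theorem~\ref{th:minimax} gives the minimax error for an arbitrary quadratic form, with constants that do not depend on the form, and shows that a U-statistic attains it. Theorem~\ref{th:free} gives the exact pilot rate that efficiency requires, and from it the rate-free criterion. Theorem~\ref{th:smooth} extends the necessary condition, with the same exponent, to all smooth estimands.

The main work is the lower bound. Convex duality turns the failure of all U-statistics into two covariance kernels. Taking signs of Gaussian processes with these covariances gives two priors on valid trials that the data cannot distinguish. Grothendieck's inequality and a self-bounding argument show that only a constant factor is lost on the way. To our knowledge, no such bound was available for general quadratic forms over bounded densities, even without noncompliance.

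Section~\ref{sec:setup} sets up the model, and Section~\ref{sec:estimand} defines the estimands. Sections~\ref{sec:minimax} and~\ref{sec:efficient} state the main results. Section~\ref{sec:examples} works out two families of examples, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplement.

\section{Problem Setup}\label{sec:setup}

\subsection{One-sided noncompliance}

We observe $n$ independent copies of $O=(X,Z,T,Y)$, where $X$ and $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. Here $Z$ is the binary assignment, $W$ is the latent indicator of being a complier, and $T=ZW$ is the treatment received.

\begin{assumption}\label{as:trial}
The outcome is $Y=Y_T$, the assignment $Z$ is independent of $(W,Y_0,Y_1)$ given $X$, and $p(x)=\pr(Z=1\mid X=x)$ is known.
\end{assumption}

The five components of the likelihood are the law of $X$, the compliance probability $q(x)=\pr(W=1\mid X=x)$, and three conditional outcome laws. We multiply them into three measures,
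\begin{align*}
\nu_k(dx,dy)&=\pr(W=1,X\in dx,Y_k\in dy),\quad k=0,1,\\
\nu_N(dx,dy)&=\pr(W=0,X\in dx,Y_0\in dy).
\end{align*}
The only constraints are that $\nu_0$ and $\nu_1$ share their $x$-marginal and that $\nu_0+\nu_N$ has mass one. The law $P$ of $O$ is linear in these measures. It equals
\begin{equation}\label{eq:law}
p\nu_1,\qquad p\nu_N,\qquad (1-p)(\nu_0+\nu_N)
\end{equation}
on $(Z,T)=(1,1)$, $(1,0)$ and $(0,0)$, respectively.

We regard $\nu=(\nu_0,\nu_1)$ as one measure on $\Omega=\{0,1\}\times\mathcal X\times\mathcal Y$. Put
\[
A=(T,X,Y),\qquad \kappa=\frac{T}{p(X)}+\frac{1-Z}{1-p(X)}-\frac{Z-T}{p(X)} .
\]
These are the weights of Abadie (2003), which also define the simple estimator of Tang, Ma and Zhao (2025). By \eqref{eq:law}, $E\{\kappa f(A)\}=\int f\,d\nu$ for integrable $f(A)$.

\subsection{Assumptions and notation}

Following Balakrishnan, Kennedy and Wasserman (2023), we give the analyst a pilot law $\bar P$ in the model and treat it as fixed. Bars denote its components. Define $v$ on $\Omega$ by
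\[
v(1,x,y)=1,\qquad v(0,x,y)=\frac{d\bar\nu_0}{d(\bar\nu_0+\bar\nu_N)}(x,y).
\]
Thus $v(0,x,y)$ is the pilot probability that a control subject with values $(x,y)$ is a complier.

\begin{assumption}\label{as:pilot}
For some $c>0$, both $p$ and $\bar q$ lie in $[c,1-c]$. Also $v(0,\cdot,\cdot)>0$ almost everywhere for $\bar\nu_0+\bar\nu_N$.
\end{assumption}

We do not bound $v$ away from zero. Two further measures on $\Omega$ will be needed:
\[
\mu=v\bar\nu,\qquad m=\bar\nu/v=(\bar\nu_0+\bar\nu_N,\ \bar\nu_1).
\]
The first measures the information about relative changes in $\nu$. The second governs the variance of weighted averages. We write $\|\cdot\|_{\bar\nu}$, $\|\cdot\|_\mu$ and $\|\cdot\|_m$ for the corresponding $L_2$-norms.

For $0<r\le\infty$, let $\cN(r)$ be the set of laws in the model such that
\[
\nu=(1+h)\bar\nu,\quad \nu_N=(1+h_N)\bar\nu_N,\quad |h|,|h_N|\le\tfrac12,\quad \|h\|_{\bar\nu},\|h_N\|_{\bar\nu_N}\le r .
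\]
These are the laws for which the pilot has accuracy $r$. No smoothness is imposed. Write $\bar E_kf(x)=\bar E\{f(k,x,Y_k)\mid W=1,X=x\}$, and set
\[
\cH=\{h\in L_\infty(\bar\nu):\bar E_0h=\bar E_1h\},\quad
\Theta_r=\{f:|f|\le1,\ \|f\|_{\bar\nu}\le r\},\quad \cH_r=\cH\cap\Theta_r .
\]
Every law in $\cN(r)$ has $h\in\cH_r$.

\section{Estimands and Their Curvature}\label{sec:estimand}

The CGCE is $\tau_1-\tau_0$, where $\tau_k$ solves $\int u(y,\tau_k)\,d\nu_k=0$. This equation is linear in $\nu$, so it can be estimated without bias. We go to the next order. Call $\psi$ a \emph{quadratic estimand} if, on $\cN(\infty)$,
\begin{equation}\label{eq:psi}
\psi(P)=\psi(\bar P)+\int\bar u h\,d\bar\nu+K[h,h],
\end{equation}
where $K$ is a symmetric bilinear form on $\cH$ that is bounded for the supremum norm. We call $K$ the curvature.

Examples include Mann--Whitney comparisons, differences of Gini mean differences, squared distances between the complier outcome laws, and quadratic measures of effect heterogeneity. Such quantities are usually divided by $\pr(W=1)^2$. Since $\pr(W=1)$ is linear in $\nu$, the division does not affect whether efficient estimation is possible, and we omit it.

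By a \emph{kernel} we mean a symmetric function $\Gamma$ on $\Omega^2$ with finite norm $\|\Gamma\|=\|\Gamma\|_{L_2(m\otimes m)}$. It defines the form
\[
\Gamma[f,g]=\iint\Gamma(a,a')f(a)g(a')\,d\bar\nu(a)\,d\bar\nu(a').
\]
The curvature need not be a kernel, and we measure how well kernels approximate it. For a form $B$, let $\|B\|_{(r)}=\sup_{h\in\cH_r}|B[h,h]|$. We call $\|B\|_\square=\|B\|_{(\infty)}$ the cut norm, after its matrix analogue (Alon and Naor, 2006). Define
\begin{align*}
N(\epsilon)&=\inf\{\|\Gamma\|:\|K-\Gamma\|_\square\le\epsilon\},\\
\omega_n(r)&=\inf_\Gamma\big\{\|K-\Gamma\|_{(r)}+\|\Gamma\|/n\big\},\\
\lambda_n(r)&=\sup\big\{|K[f,g]|:f,g\in\cH_r,\ \|g\|_\mu\le n^{-1/2}\big\},
\end{align*}
with $\inf\emptyset=\infty$. Any kernel gives an upper bound on $\omega_n(r)$. The next result gives lower bounds. Its proof is in Supplement S2.

\begin{proposition}\label{pro:test}
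Under Assumptions \ref{as:trial} and \ref{as:pilot}, let $f_1,\dots,f_J\in\cH$ satisfy $(\sum_jf_j^2)^{1/2}\in\Theta_r$ and $\sum_{j,l}(\int f_jf_l\,d\mu)^2\le n^{-2}$. Then $|\sum_jK[f_j,f_j]|\le C\omega_n(r)$, where $C$ depends only on $c$.
\end{proposition}

\section{Minimax Estimation of the Quadratic Term}\label{sec:minimax}

The linear term in \eqref{eq:psi} can be handled as for the CGCE. For the quadratic term we use a second-order U-statistic, as in Bickel and Ritov (1988) and Robins et al.\ (2008). Writing $\delta_a$ for a point mass, let
\begin{equation}\label{eq:U}
\wh Q_\Gamma=\frac1{n(n-1)}\sum_{i\ne j}\iint\Gamma\,d(\kappa_i\delta_{A_i}-\bar\nu)\,d(\kappa_j\delta_{A_j}-\bar\nu).
\end{equation}
The following theorem is proved in Supplements S1--S3.

\begin{theorem}\label{th:minimax}
Under Assumptions \ref{as:trial} and \ref{as:pilot}, there is a constant $C$, depending only on $c$, such that the following hold for every curvature $K$, every $n\ge2$ and every $r\in(0,\infty]$. Put $R=\omega_n(r)+\lambda_n(r)$.
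\begin{enumerate}
\item[(a)] Some kernel $\Gamma$ satisfies $\sup_{P\in\cN(r)}E_P(\wh Q_\Gamma-K[h,h])^2\le CR^2$.
\item[(b)] Every estimator $\wh Q$, possibly randomized, satisfies
\[
\sup_{P\in\cN(r)}\pr_P\big(|\wh Q-K[h,h]|\ge R/C\big)\ge1/3 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[First-order estimators]
A one-step estimator of $\psi$ estimates the quadratic term by zero, with worst-case error $\|K\|_{(r)}$. By Theorem~\ref{th:minimax}, this choice has the optimal order exactly when $\omega_n(r)+\lambda_n(r)$ has the order of $\|K\|_{(r)}$. Otherwise it can be improved without any assumption on the smoothness of the components.
\end{remark}

\section{Efficient Estimation}\label{sec:efficient}

\subsection{Influence functions}

To discuss efficiency, we need an influence function that a consistent pilot estimates consistently.

\begin{assumption}\label{as:diff}
We have $\bar u\in L_2(m)$. There is a linear map $h\mapsto u_h$ from $\cH$ to $L_2(m)$ with $2K[h,g]=\int u_hg\,d\bar\nu$ for all $g\in\cH$. Moreover, $\delta(r)=\sup_{h\in\cH_r}\|u_h\|_m\to0$ as $r\to0$.
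\end{assumption}

At $P\in\cN(\infty)$, the estimand then has the same derivative as the linear functional $\int u_P\,d\nu$, where $u_P=\bar u+u_h$ is held fixed. The projection used by Tang, Ma and Zhao (2025) gives the efficient influence function
\begin{equation}\label{eq:eif}
\phi_P=\kappa u_P(A)-E_P\{\kappa u_P(A)\}-\frac{E_P[\kappa u_P(A)\{Z-p(X)\}\mid X]}{p(X)\{1-p(X)\}}\{Z-p(X)\}.
\end{equation}
Let $\Pn$ denote the sample average. We say that $\wh\psi$ is \emph{efficient on} $\cN(r_n)$ if
\[
\wh\psi-\psi(P)=\Pn\phi_P+o_p(n^{-1/2})\quad\text{uniformly over }P\in\cN(r_n).
\]
We call $\psi$ \emph{rate-free} if such an estimator exists for every sequence $r_n\to0$.

\subsection{The rate-free criterion}

Our estimators have the form
\begin{equation}\label{eq:est}
\wh\psi=\psi(\bar P)+\Pn\phi_{\bar P}+\wh Q_\Gamma .
\end{equation}
The results of this section are proved in Supplement S4.

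\begin{theorem}\label{th:free}
Let $\psi$ be a quadratic estimand, and let Assumptions \ref{as:trial}--\ref{as:diff} hold.
\begin{enumerate}
\item[(a)] For $r_n\to0$, an estimator that is efficient on $\cN(r_n)$ exists if and only if $n^{1/2}\omega_n(r_n)\to0$. Hence $\psi$ is rate-free if and only if
\[
\lim_{r\to0}\limsup_{n\to\infty}n^{1/2}\omega_n(r)=0 .
\]
\item[(b)] If $N(\epsilon)=o(1/\epsilon)$ as $\epsilon\to0$, then $\psi$ is rate-free. In this case one sequence of kernels makes \eqref{eq:est} efficient on $\cN(r_n)$ for all $r_n\to0$.
\item[(c)] If $\psi$ is rate-free, then $N(\epsilon)=O(1/\epsilon)$.
\end{enumerate}
\end{theorem}

In the borderline case between (b) and (c), part (a) decides. Section~\ref{sec:examples} shows that both answers occur there.

Part (b) has a version with a fixed truth and a fitted pilot, in the form of Theorem 2 of Tang, Ma and Zhao (2025). Here $\bar P$ serves only as a reference law.

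\begin{corollary}\label{cor:cross}
Under the conditions of Theorem~\ref{th:free}(b), fix $P\in\cN(\infty)$. On one half of the sample, fit $\wh P\in\cN(\infty)$ such that $\|\wh h-h\|_{\bar\nu}+\|\wh h_N-h_N\|_{\bar\nu_N}=o_p(1)$. On the other half, compute \eqref{eq:U} and \eqref{eq:est} with the kernels of part (b) and with $(\wh P,\wh\nu)$ in place of $(\bar P,\bar\nu)$. Exchange the halves and average. The result equals $\psi(P)+\Pn\phi_P+o_p(n^{-1/2})$.
\end{corollary}

\begin{remark}[The pilot condition]
For the CGCE, Tang, Ma and Zhao (2025) need only four consistent regression functions. We ask for consistency of the components themselves, with bounded ratios. This restricts our positive results and strengthens the negative ones.
\end{remark}

\subsection{Smooth estimands}

The exponent in Theorem~\ref{th:free}(c) is a barrier beyond the quadratic case, even for root-$n$ consistency.

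\begin{theorem}\label{th:smooth}
Under Assumptions \ref{as:trial} and \ref{as:pilot}, let $\psi(P)=\Psi(h)$ on $\cN(\infty)$, where $\Psi$ is infinitely Fr\'echet differentiable near zero in $(\cH,\|\cdot\|_\infty)$. Let $K$ be half its second derivative at zero. Suppose that some estimator has error $O_p(n^{-1/2})$ uniformly over $\cN(1/\log n)$. Then, for every $\eta>0$,
\[
\omega_n(\infty)=O(n^{-1/2+\eta})\qquad\text{and}\qquad N(\epsilon)=O(\epsilon^{-1-\eta}).
\]
\end{theorem}

\section{Examples}\label{sec:examples}

If $K$ is itself a kernel, then $N$ is bounded. Pairwise comparisons with bounded kernels are therefore rate-free. The following two families cross the boundary. Proofs are in Supplement S5.

First take no covariates and $Y\in[0,1]^d$. Let $\bar\nu_1,\bar\nu_0,\bar\nu_N$ have Lebesgue densities bounded above and away from zero. Let $e_j$ be the nonconstant real trigonometric basis functions, ordered by the length of their frequencies $\xi_j$. For $\sigma\ge0$, consider the squared Sobolev distance
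\begin{equation}\label{eq:sob}
\psi=\sum_{j\ge1}|\xi_j|^{-2\sigma}\Big\{\int e_j\,d(\nu_1-\nu_0)\Big\}^2 .
\end{equation}
The case $\sigma=0$ is the squared $L_2$ distance. Up to a constant, $\sigma=1$ gives the quadratic approximation of the squared Wasserstein distance at the uniform law on the torus.

\begin{proposition}\label{pro:sob}
The estimand \eqref{eq:sob} satisfies Assumption~\ref{as:diff}. It is rate-free if and only if $\sigma\ge d/8$. If $\sigma<d/8$ and $r_n\to0$, efficiency on $\cN(r_n)$ is possible if and only if
\[
r_n=o\big\{n^{-(d-8\sigma)/(4d-16\sigma)}\big\}.
\]
\end{proposition}

The required rate moves continuously from $n^{-1/4}$ to no rate at all. For $\sigma=1$, no rate is needed up to dimension eight, and $o(n^{-1/20})$ is needed in dimension nine. The value $d/8$ agrees with the Bickel--Ritov threshold when the latter is formally extended to derivatives of negative order.

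The second family shows the role of noncompliance. Take no covariates and $Y\in\{1,2,\dots\}$, with
\[
\bar\nu_1(j)\asymp\bar\nu_0(j)\asymp j^{-\alpha},\qquad\bar\nu_N(j)\asymp j^{-\alpha_N},\qquad1<\alpha_N\le\alpha .
\]
Consider the chi-square distance
\begin{equation}\label{eq:chi}
\psi=\sum_{j\ge1}j^\alpha\{\nu_1(j)-\nu_0(j)\}^2 .
\end{equation}

\begin{proposition}\label{pro:chi}
The estimand \eqref{eq:chi} satisfies Assumption~\ref{as:diff}, and
\[
\omega_n(r)\asymp\min\big\{r^2,\ n^{-(\alpha-1)/(2\alpha-\alpha_N-1/2)}\big\}.
\]
It is rate-free if and only if $\alpha_N>3/2$. Otherwise, for $r_n\to0$, efficiency on $\cN(r_n)$ is possible if and only if $r_n=o(n^{-1/4})$. If $\alpha_N<3/2$, the squared Hellinger distance between $\nu_1$ and $\nu_0$ has no uniformly root-$n$ consistent estimator on $\cN(1/\log n)$.
\end{proposition}

The estimand \eqref{eq:chi} involves only compliers, and its influence function is bounded. Nevertheless, the complier exponent $\alpha$ cancels from the threshold. Holding the compliers and the compliance rate fixed, a change in the nevertakers' outcomes can turn a rate-free problem into one that needs the full $n^{-1/4}$ rate.

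\section{Discussion}\label{sec:disc}

Rate-free efficiency extends beyond estimands defined by an unbiased estimating equation, and beyond square-integrable kernels. For quadratic estimands, it ends where an approximation error $\epsilon$ in cut norm costs a kernel of norm $1/\epsilon$. Noncompliance enters because the error is measured among compliers, while the cost is measured among everyone whose outcome receives a weight.

Three limitations remain. For estimands of higher order we have only the necessary condition in Theorem~\ref{th:smooth}, and we do not claim that it is sufficient. Theorem~\ref{th:minimax} determines the order of the risk but not its constant. Finally, the optimal kernel comes from a convex program. It is a simple truncation in our examples, but we have not studied its computation in general.

\section*{Supplement}

In S1--S3, $C$ denotes constants that depend only on $c$.

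\subsection*{S1. Preliminaries}

\paragraph{A projection.}
Define
\[
\Pi f(1,x,y)=f(1,x,y),\qquad \Pi f(0,x,y)=f(0,x,y)-\bar E_0f(x)+\bar E_1f(x).
\]
This projects $L_\infty(\bar\nu)$ onto $\cH$. It has norm at most $3$ on $L_\infty$ and on $L_2(\bar\nu)$, so $\Pi\Theta_r\subset3\cH_r$. It has norm at most $C$ on $L_2(\mu)$, because $v\le1$ and
\[
(\bar E_0f)^2\le\bar E_0(vf^2)\,\bar E_0(1/v)=\bar E_0(vf^2)/\bar q .
\]
For a form $B$, write $\wt B[f,g]=B[\Pi f,\Pi g]$. Let
\[
\wt\lambda=\sup\{|\wt K[f,g]|:f,g\in\Theta_r,\ \|g\|_\mu\le n^{-1/2}\}.
\]
Then $\lambda_n(r)\le\wt\lambda\le C\lambda_n(r)$.

The form $\Gamma[\cdot,\cdot]$ has integral kernel $\Gamma/(v\otimes v)$ relative to $\mu\otimes\mu$. Hence kernels are exactly the symmetric Hilbert--Schmidt forms on $L_2(\mu)$, and $\|\Gamma\|$ is the Hilbert--Schmidt norm. In particular, $\|\wt\Gamma\|\le C\|\Gamma\|$.

\paragraph{Grothendieck's inequality.}
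We use the following form (Grothendieck, 1953; Pisier, 2012, Section 2). Suppose that a bilinear form on the real functions on a finite set satisfies $|B[f,g]|\le\|f\|_\infty\|g\|_\infty$. Then there are probability vectors $\varrho_1,\varrho_2$ with $|B[f,g]|\le2\|f\|_{\varrho_1}\|g\|_{\varrho_2}$. For $\varrho=(\varrho_1+\varrho_2)/2$, this gives
\begin{equation}\label{eq:G1}
|B[f,g]|\le4\|f\|_\varrho\|g\|_\varrho .
\end{equation}
Now let $B$ be arbitrary, and let $\bm f=(f_j)$ and $\bm g=(g_j)$ be vector-valued functions with pointwise Euclidean lengths $|\bm f|$ and $|\bm g|$. Apply \eqref{eq:G1} to a multiple of $B[\,|\bm f|\,\cdot\,,|\bm g|\,\cdot\,]$, and then apply the Cauchy--Schwarz inequality in $j$. The result is
\begin{equation}\label{eq:G2}
\Big|\sum_jB[f_j,g_j]\Big|\le4\sup\{|B[f,g]|:|f|\le|\bm f|,\ |g|\le|\bm g|\}.
\end{equation}

\begin{lemma}\label{lem:U}
Suppose that, for all $f\in\Theta_r$ and $g\in L_2(\mu)$,
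\begin{equation}\label{eq:three}
|\wt K[f,f]-\Gamma[f,f]|\le M,\qquad|\Gamma[f,g]|\le n^{1/2}M\|g\|_\mu,\qquad\|\Gamma\|\le nM .
\end{equation}
Then $E_P(\wh Q_\Gamma-K[h,h])^2\le CM^2$ on $\cN(r)$. Moreover, such a kernel exists provided that, for every finite partition of $\Omega$, some kernel satisfies \eqref{eq:three} for the functions $f,g$ that are constant on its cells.
\end{lemma}

\begin{proof}
The mean of $\wh Q_\Gamma$ is $\Gamma[h,h]$, and $\wt K[h,h]=K[h,h]$. So the bias is at most $M$. Under $P$, we have $|\kappa|\le1/c$, and the law of $A$ is at most $3m/2$.

Up to a constant, the first Hoeffding projection of the summand in \eqref{eq:U} is $\kappa t(A)$, where $t(a)=\int\Gamma(a,\cdot)h\,d\bar\nu$. We have
\[
\|t\|_m=\sup_{\|g\|_\mu\le1}\int tg\,d\bar\nu\le n^{1/2}M .
\]
The degenerate part of the summand is that of $\kappa_i\kappa_j\Gamma(A_i,A_j)$. The variance is therefore at most $C(\|t\|_m^2/n+\|\Gamma\|^2/n^2)\le CM^2$.

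For the last claim, the ball $\|\Gamma\|\le nM$ is weakly compact. Each pair of simple functions $f,g$ imposes weakly closed constraints, and finitely many pairs are constant on the cells of a common partition. So one kernel works for all simple functions. Every $f\in\Theta_r$ is a uniform limit of simple functions in $\Theta_r$, and \eqref{eq:three} follows by continuity.
\end{proof}

\subsection*{S2. Proofs of Proposition~\ref{pro:test} and Theorem~\ref{th:minimax}(a)}

Call a function $\Sigma$ on $\Omega^2$ simple if $\Sigma=\sum_jf_j\otimes g_j$ for finitely many simple functions. Put $\langle B,\Sigma\rangle=\sum_jB[f_j,g_j]$. We also view $\Sigma$ as an integral operator on $L_2(\mu)$. Call a pair $(\Sigma_0,\Sigma_1)$ of simple positive semidefinite functions \emph{admissible} if, for $j=0,1$,
\[
\{a\mapsto\Sigma_j(a,a)^{1/2}\}\in\Theta_r,\qquad\|\Sigma_j\|_{\rm op}\le1/n,\qquad\|\Sigma_1-\Sigma_0\|_\HS\le1/n .
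\]
Let $\beta$ be the supremum of $\langle\wt K,\Sigma_1-\Sigma_0\rangle$ over admissible pairs.

Take any kernel $\Gamma$ and any admissible pair. Inequality \eqref{eq:G2} and polarization give $|\langle\wt K-\wt\Gamma,\Sigma_j\rangle|\le C\|K-\Gamma\|_{(r)}$. Also $|\langle\wt\Gamma,\Sigma_1-\Sigma_0\rangle|\le C\|\Gamma\|/n$. Hence
\begin{equation}\label{eq:beta}
\beta\le C\omega_n(r)<\infty .
\end{equation}
For Proposition~\ref{pro:test}, approximate each $f_j$ uniformly by a simple $f_j'$ with $|f_j'|\le|f_j|$. The pair $(0,\frac12\sum_jf_j'\otimes f_j')$ and its reversal are admissible once the approximation is close. Apply \eqref{eq:beta} and pass to the limit.

\begin{lemma}\label{lem:dual}
Some kernel satisfies \eqref{eq:three} with $M=C(\beta+\wt\lambda)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:U}, we may work on a finite partition whose cells have positive measure. Write $\sym(F)=(F+F^*)/2$. Minimize over $\Gamma$ the quantity
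\[
\sup_{f\in\Theta_r}|(\wt K-\Gamma)[f,f]|+\sup_{f\in\Theta_r,\ \|g\|_\mu\le n^{-1/2}}|\Gamma[f,g]|+\|\Gamma\|/n .
\]
The dual ball of an infimal convolution of norms is the intersection of the dual balls. The dual ball of a sum of norms is the sum of the dual balls. So the minimum equals $\langle\wt K,\Sigma\rangle$ for a symmetric $\Sigma$ that has two representations,
\[
\Sigma=\sum_j\pm f_j\otimes f_j=\Sigma'+\sym\Big(\sum_jf_j'\otimes g_j\Big).
\]
Here $(\sum f_j^2)^{1/2}$ and $(\sum f_j'^2)^{1/2}$ lie in $\Theta_r$, $\sum\|g_j\|_\mu^2\le1/n$, and $\Sigma'$ is symmetric with $\|\Sigma'\|_\HS\le1/n$.

Let $S=\sum f_j\otimes f_j+\sum f_j'\otimes f_j'$. The function $\{S(a,a)/2\}^{1/2}$ lies in $\Theta_r$. Since $\pm\Sigma\preceq S$ and $\sum f_j'\otimes f_j'\preceq S$, we can write
\[
\Sigma=S^{1/2}US^{1/2}=\Sigma'+\sym(S^{1/2}V),\qquad\|U\|_{\rm op}\le1,\quad\|V\|_\HS\le n^{-1/2}.
\]
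Let $L$ project onto the eigenvectors of $S$ with eigenvalue at most $1/n$. We split $\Sigma$ into $L\Sigma L$ and $\Delta=\Sigma-L\Sigma L$.

\emph{The first part.} We have $\pm L\Sigma L\preceq LS\preceq S$, $\|LS\|_{\rm op}\le1/n$ and $\|L\Sigma L\|_\HS\le2/n$. Thus $(LS\mp L\Sigma L)/4$ is an admissible pair, and $\langle\wt K,L\Sigma L\rangle\le2\beta$.

\emph{The second part.} Since $L$ commutes with $S$,
\[
\Delta=S^{1/2}U'S^{1/2}=\sym(S^{1/2}V'),
\]
where
\[
U'=U-LUL,\qquad V'=V-LVL+S^{-1/2}(I-L)\Sigma'(I+L).
\]
The inverse is taken on the range of $I-L$. Hence $\|U'\|_{\rm op}\le2$ and $\|V'\|_\HS\le3n^{-1/2}$.

For an orthonormal basis $(e_j)$, put $\bm f=(S^{1/2}e_j)_j$ and $\bm g=(V'^*e_j)_j$. Then $|\bm f(a)|^2=S(a,a)$, $\int|\bm g|^2d\mu\le9/n$, and
\[
\Delta(a,a')=\bm f(a)\cdot U'\bm f(a')=\tfrac12\{\bm f(a)\cdot\bm g(a')+\bm g(a)\cdot\bm f(a')\}.
\]
Let $D=\{|\bm g|>|\bm f|\}$. Use the first expression on $\Omega\times D$ and on $D\times D^c$, and the second on $D^c\times D^c$. Up to transposition, each of the resulting four terms has the form $\bm f_*(a)\cdot\bm g_*(a')$ with
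\[
|\bm f_*|\le2|\bm f|,\qquad|\bm g_*|\le\min(|\bm f|,|\bm g|).
\]
If $|f|\le|\bm f_*|$ and $|g|\le|\bm g_*|$, then $f/3$ and $g/3$ lie in $\Theta_r$, and $\|g/3\|_\mu\le n^{-1/2}$. So \eqref{eq:G2} gives $|\langle\wt K,\Delta\rangle|\le C\wt\lambda$.
\end{proof}

The kernel of Lemma~\ref{lem:dual} shows that $\omega_n(r)\le C(\beta+\wt\lambda)$. Together with \eqref{eq:beta}, this gives
\begin{equation}\label{eq:equiv}
R/C\le\beta+\wt\lambda\le CR .
\end{equation}
Theorem~\ref{th:minimax}(a) follows from Lemmas~\ref{lem:U} and~\ref{lem:dual}.

\subsection*{S3. Proof of Theorem~\ref{th:minimax}(b)}

Let $w(O)=T+(1-Z)v(0,X,Y)$, the pilot probability of being a complier given $O$. By \eqref{eq:law},
\begin{equation}\label{eq:w}
\bar E\{w(O)^2f(A)\}\le\int f\,d\mu\qquad(f\ge0).
\end{equation}
We first reduce a family of trials to an experiment with binary responses.

\begin{lemma}\label{lem:reduce}
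There is $\gamma>0$, depending only on $c$, with the following property. For each measurable $s:\Omega\to[-1,1]$, the model contains a law $P_s$ with $h=\gamma\Pi s$, and $P_s\in\cN(r)$ if $s\in\Theta_r$. Moreover, one randomization, which does not depend on $s$, produces a draw from $P_s$ from a pair $(O^*,\zeta)$ such that
\[
O^*\sim\bar P,\qquad\zeta\in\{-1,1\},\qquad E(\zeta\mid O^*)=b(O^*):=w(O^*)s(A^*).
\]
\end{lemma}

\begin{proof}
Take $h_N=-\gamma\bar q\,\bar E_1s/(1-\bar q)$. This keeps the law of $X$ fixed, and the membership claims hold for small $\gamma$. On the three events in \eqref{eq:law}, $dP_s/d\bar P-1$ equals $h$, $h_N$ and $vh+(1-v)h_N$. Thus it is $\gamma$ times the sum of $b$ and bounded multiples of $\bar E_1s$ and $\bar E_0s$. Now
\[
\bar E(Zb\mid X)=p\bar q\,\bar E_1s,\qquad\bar E\{(1-Z)b\mid X\}=(1-p)\bar q\,\bar E_0s .
\]
So there is a function $\ell$, free of $s$ and with $|\ell|\le C$, such that
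\[
\frac{dP_s}{d\bar P}(o)=1+\gamma b(o)+\gamma\bar E\{\ell(o,O^*)b(O^*)\mid X^*=x\}.
\]

Toss a fair coin. On heads, propose $O^*$ and accept it with probability $1/2+2\gamma\zeta$. On tails, propose a fresh $O'\sim\bar P(\cdot\mid X^*)$ and accept it with probability $1/2+2\gamma\ell(O',O^*)\zeta$. These are probabilities for small $\gamma$. Accepted proposals have sub-density $dP_s/d\bar P-1/2$, which has mass $1/2$. On rejection, output a fresh draw from $\bar P$. The output has law $P_s$.
\end{proof}

Under $P_s$, the target is $\gamma^2\wt K[s,s]$. By data processing, divergences between trial samples are bounded by those between samples $(O_i^*,\zeta_i)_{i\le n}$. The Kullback--Leibler divergence between two signs with means $x$ and $y$ is
\[
d(x,y)=\int_y^x\frac{x-t}{1-t^2}\,dt .
\]
A change of variables gives
\begin{equation}\label{eq:sdpi}
d(wx,wy)\le w^2d(x,y)\qquad(0\le w\le1).
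\end{equation}
Fix $\theta=1/20$. We distinguish two cases.

\paragraph{Case 1: $\beta\le1000\wt\lambda$.}
Choose $f,g$ as in the definition of $\wt\lambda$, with $|\wt K[f,g]|\ge\wt\lambda/2$. Let $s_\pm=(f\pm\theta g)/2\in\Theta_r$. The two targets differ by at least $\gamma^2\theta\wt\lambda/2$. Since $|s_\pm|<0.6$, \eqref{eq:w} bounds the divergence between the samples by $n\theta^2\|g\|_\mu^2\le\theta^2$. By Pinsker's inequality, their total variation distance is at most $\theta$. Every estimator therefore errs by at least $\gamma^2\theta\wt\lambda/4$, with probability at least $(1-\theta)/2$, under one of the two laws. The claim follows from \eqref{eq:equiv}.

\paragraph{Case 2: $\beta>1000\wt\lambda$.}
Choose an admissible pair with $\langle\wt K,\Sigma_1-\Sigma_0\rangle\ge\beta/2$. Write $\Sigma_j(a,a')=\bm f_j(a)\cdot\bm f_j(a')$ with simple vector-valued $\bm f_j$. For a standard normal vector $G$, let prior $j$ be the law of
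\[
s(a)=2\Phi\left[\frac{\theta^{1/2}\bm f_j(a)\cdot G}{\{1-\theta|\bm f_j(a)|^2\}^{1/2}}\right]-1 .
\]
Equivalently, $s(a)$ is the mean, given $G$, of the sign of
\begin{equation}\label{eq:latent}
\theta^{1/2}\bm f_j(a)\cdot G+\{1-\theta|\bm f_j(a)|^2\}^{1/2}\varepsilon,
\end{equation}
where $\varepsilon$ is an independent standard normal variable.

As a function of $\bm f_j(a)\cdot G$, the value $s(a)$ vanishes at zero and has Lipschitz constant at most $\theta^{1/2}$. Hence $E_j\|s\|_{\bar\nu}^2\le\theta r^2$, and $s\in\Theta_r$ with probability at least $1-\theta$.

\emph{Step 1: the prior means of the target are separated.}
The arcsine formula for Gaussian signs gives
\[
E_j\{s(a)s(a')\}=(2/\pi)\arcsin\{\theta\Sigma_j(a,a')\}.
\]
This includes $a=a'$, by taking two independent copies of $\varepsilon$. We bound the nonlinear terms of the arcsine by $\beta$ itself, as in the self-bounding proofs of Grothendieck's inequality.

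Let $\Sigma_j^{\circ k}$ be the entrywise $k$th power. We claim that $(\Sigma_0^{\circ k}/k,\Sigma_1^{\circ k}/k)$ is admissible. Entrywise powers remain positive semidefinite, and their diagonals do not increase. On the underlying finite partition, multiplying $I/n-\Sigma_j\succeq0$ entrywise by $\Sigma_j^{\circ(k-1)}$ shows that $\Sigma_j^{\circ k}\preceq I/n$. Finally, $|x^k-y^k|\le k|x-y|$ on $[-1,1]$. This proves the claim, so
\[
|\langle\wt K,\Sigma_1^{\circ k}-\Sigma_0^{\circ k}\rangle|\le k\beta .
\]
Write $\arcsin t=\sum_kc_kt^k$. Then $c_1=1$, $c_k\ge0$ and $\sum_kkc_k\theta^k=\theta(1-\theta^2)^{-1/2}$. It follows that
\[
E_1\wt K[s,s]-E_0\wt K[s,s]\ge\frac2\pi\theta\beta\Big[\frac12-\{(1-\theta^2)^{-1/2}-1\}\Big]\ge\frac{\theta\beta}4 .
\]

\emph{Step 2: the target concentrates under each prior.}
Let $M=\max(1,\|s\|_{\bar\nu}/r)$, so that $s/M\in\Theta_r$ and $E_jM^2\le2$. The derivative of $s$ with respect to $G$ in a unit direction $e$ satisfies $|\partial_es|\le\theta^{1/2}|\bm f_j\cdot e|$. The function $\bm f_j\cdot e$ lies in $\Theta_r$, and $\|\bm f_j\cdot e\|_\mu^2\le\|\Sigma_j\|_{\rm op}\le1/n$. Hence
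\[
|\partial_e\wt K[s,s]|=2|\wt K[s,\partial_es]|\le2\theta^{1/2}M\wt\lambda .
\]
The Gaussian Poincar\'e inequality, $\mathrm{var}\,F(G)\le E|\nabla F(G)|^2$, bounds the prior variance of $\wt K[s,s]$ by $8\theta\wt\lambda^2$. Since $\beta>1000\wt\lambda$, Chebyshev's inequality shows that $\wt K[s,s]$ is within $\theta\beta/16$ of its prior mean with probability at least $1-\theta$.

\emph{Step 3: the two mixtures are close.}
Condition on $O_1^*,\dots,O_n^*$, and write $w_i=w(O_i^*)$. Let $\chi_i$ be the sign of \eqref{eq:latent} at $A_i^*$, using independent $\varepsilon_i$. We may generate the $\zeta_i$ by flipping the $\chi_i$ independently, so that $E(\zeta_i\mid\chi_i)=w_i\chi_i$.

Replace $\zeta_i$ by an observation that reveals $\chi_i$ with probability $w_i^2$ and is blank otherwise. This cannot decrease the divergence between the mixtures. To see this, apply the chain rule, conditioning on the other $n-1$ observations, and let $x$ and $y$ be the two conditional means of $\chi_i$. The last term changes from $d(w_ix,w_iy)$ to $w_i^2d(x,y)$, and \eqref{eq:sdpi} applies. This comparison is due to Samorodnitsky (2016) and Polyanskiy and Wu (2017).

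Make this replacement for each $i$ in turn. At the revealed indices, also reveal the Gaussian variables \eqref{eq:latent}. Their covariance matrices $C_0,C_1$ have unit diagonal, have off-diagonal entries $\theta\Sigma_j(A_i^*,A_l^*)$, and satisfy $C_j\succeq(1-\theta)I$. The sum of the two divergences between these normal laws is
\[
\tfrac12\mathrm{tr}\{C_0^{-1}(C_1-C_0)C_1^{-1}(C_1-C_0)\}\le\|C_1-C_0\|_{\rm F}^2 .
\]
Average over the revealed set and the $O_i^*$, and use \eqref{eq:w}. The divergence between the mixtures is at most $n^2\theta^2\|\Sigma_1-\Sigma_0\|_\HS^2\le\theta^2$. Their total variation distance is thus at most $\theta$.

\emph{Step 4: conclusion.}
Given $\wh Q$, choose the prior whose mean of $\gamma^2\wt K[s,s]$ is nearer to $\wh Q$. Let
\[
e^*=\sup_{P\in\cN(r)}\pr_P(|\wh Q-K[h,h]|\ge\gamma^2\theta\beta/16).
\]
By Steps 1 and 2, and since $s\in\Theta_r$ with probability at least $1-\theta$, each error probability of this test is at most $e^*+2\theta$. By Step 3, their sum is at least $1-\theta$. So $e^*\ge(1-5\theta)/2>1/3$, and \eqref{eq:equiv} completes the proof. \qed

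\subsection*{S4. Proofs for Section~\ref{sec:efficient}}

\paragraph{The influence function.}
Suppose that $g\in L_2(P)$ has mean zero and is orthogonal to the scores of all bounded perturbations of the five components. Perturbing the two complier outcome laws shows that $g$ does not depend on $Y$ when $T=1$ or $Z=0$; the second case uses $v>0$. Perturbing the nevertaker law gives the same conclusion when $(Z,T)=(1,0)$. Perturbing $q$ then shows that $g$ depends only on $(X,Z)$. Perturbing the law of $X$ gives $E(g\mid X)=0$. So $g=\varphi(X)\{Z-p(X)\}$ for some $\varphi$, and every such function is orthogonal to the scores. Formula \eqref{eq:eif} removes this component from the centered gradient $\kappa u_P(A)$, so it is the efficient influence function.

Next fix $P'\in\cN(\infty)$. For $P\in\cN(\infty)$, we claim that
\begin{equation}\label{eq:cont}
\|\phi_P-\phi_{P'}\|_{L_2(\bar P)}\to0\quad\text{as}\quad\|h-h'\|_{\bar\nu}+\|h_N-h_N'\|_{\bar\nu_N}\to0 .
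\end{equation}
Indeed, $\|u_P-u_{P'}\|_m\to0$ by Assumption~\ref{as:diff}. The ratio $dP/dP'$ lies in $[1/3,3]$ and tends to one in probability. By dominated convergence, the expectation and the conditional expectation of a fixed square-integrable variable converge in $L_2$. This proves \eqref{eq:cont}.

Finally, $\psi(P)=\psi(P')+E_P\phi_{P'}+K[h-h',h-h']$. Thus any estimator, written as $\wh\psi=\psi(P')+\Pn\phi_{P'}+\wh Q$, satisfies
\begin{equation}\label{eq:decomp}
\wh\psi-\psi(P)-\Pn\phi_P=\wh Q-K[h-h',h-h']+(\Pn-P)(\phi_{P'}-\phi_P).
\end{equation}

\paragraph{Proof of Theorem~\ref{th:free}(a).}
Take $P'=\bar P$. By \eqref{eq:cont}, the last term of \eqref{eq:decomp} is $o_p(n^{-1/2})$ uniformly on $\cN(r_n)$. Efficiency is therefore equivalent to estimating $K[h,h]$ with error $o_p(n^{-1/2})$ uniformly. By Theorem~\ref{th:minimax}, this is possible if and only if $n^{1/2}\{\omega_n(r_n)+\lambda_n(r_n)\}\to0$. The Cauchy--Schwarz inequality gives $n^{1/2}\lambda_n(r_n)\le\delta(r_n)\to0$, which proves the first statement. The second follows by a diagonal argument, since $\omega_n(r)$ is nondecreasing in $r$.

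\paragraph{Proof of Theorem~\ref{th:free}(b).}
For each fixed $\eta>0$, we have $N(\eta n^{-1/2})=o(n^{1/2})$. So there are $\epsilon_n=o(n^{-1/2})$ and kernels $\Gamma_n^0$ with $\|K-\Gamma_n^0\|_\square\le\epsilon_n$ and $\|\Gamma_n^0\|\le n\epsilon_n$. We construct one kernel that satisfies \eqref{eq:three} for all $r$ at once, with
\begin{equation}\label{eq:Mr}
M=C\{\epsilon_n+n^{-1/2}\delta(r)\}.
\end{equation}

Fix a finite partition, and let $B=\wt K-\wt\Gamma_n^0$. By \eqref{eq:G1}, there is a probability vector $\varrho$ on its cells with $|B[f,g]|\le C\epsilon_n\|f\|_\varrho\|g\|_\varrho$. Let $D$ be the union of the cells on which $\varrho>n\mu$, so that $\mu(D)\le1/n$. Write $f'=f1_{D^c}$, and define $\Gamma[f,g]=\wt\Gamma_n^0[f',g']$. Then $\|\Gamma\|\le Cn\epsilon_n$.

For $f\in\Theta_r$, Assumption~\ref{as:diff} gives $|\wt K[f,g]|\le C\delta(r)\|g\|_\mu$. Also $\|g'\|_\varrho\le n^{1/2}\|g\|_\mu$. Hence
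\begin{align*}
|\wt K[f,f]-\Gamma[f,f]|&\le|\wt K[f+f',f-f']|+|B[f',f']|\le C\{n^{-1/2}\delta(r)+\epsilon_n\},\\
|\Gamma[f,g]|&\le|\wt K[f',g']|+|B[f',g']|\le C\{\delta(r)+n^{1/2}\epsilon_n\}\|g\|_\mu .
\end{align*}
This kernel does not depend on $r$, so the compactness argument of Lemma~\ref{lem:U} applies to all $r$ together. For any $r_n\to0$, the bound \eqref{eq:Mr} is $o(n^{-1/2})$. Lemma~\ref{lem:U} and \eqref{eq:decomp} now give efficiency.

\paragraph{Proof of Theorem~\ref{th:free}(c).}
Since $\bar\nu(\Omega)\le2$, we have $2^{-1/2}r\cH_\infty\subset\cH_r$ for $r\le1$. Therefore
\begin{equation}\label{eq:scale}
\omega_n(\infty)\le2r^{-2}\omega_n(r)\qquad(r\le1).
\end{equation}
If $\psi$ is rate-free, part (a) gives $\omega_n(r)=O(n^{-1/2})$ for some fixed $r\le1$. By \eqref{eq:scale}, there is $C'$ such that $N(C'n^{-1/2})\le C'n^{1/2}$ for all large $n$. The claim follows because $N$ is monotone. \qed

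\paragraph{Proof of Corollary~\ref{cor:cross}.}
Condition on the half used for fitting. Then $h-\wh h\in\cH_{\wh r}$ with $\wh r=o_p(1)$. The moment calculation in Lemma~\ref{lem:U} is unchanged when \eqref{eq:U} is centered at $\wh\nu$ and $h$ is replaced by $h-\wh h$. By \eqref{eq:Mr}, the statistic estimates $K[h-\wh h,h-\wh h]$ with error $o_p(n^{-1/2})$. Use \eqref{eq:decomp} with $P'=\wh P$, and apply \eqref{eq:cont} at the fixed law $P$. Each half-sample estimator is then asymptotically linear with influence function $\phi_P$, and so is their average. \qed

\paragraph{Proof of Theorem~\ref{th:smooth}.}
Let $r_n=1/\log n$ and $P\in\cN(r_n)$. Keep each observation with probability $t$, and otherwise replace it by a draw from $\bar P$. Since \eqref{eq:law} is linear, this gives a sample from the law in $\cN(r_n)$ with perturbations $(th,th_N)$. We can therefore estimate $\Psi(th)$ with error $O_p(n^{-1/2})$, uniformly in $P$ and $t$.

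Fix $k\ge2$, and let $t_n=n^{-1/(2k+2)}$. Choose $b_0,\dots,b_k$ such that $\sum_lb_ll^j=1\{j=2\}$ for $0\le j\le k$. By Taylor's theorem,
\[
t_n^{-2}\sum_{l=0}^kb_l\Psi(lt_nh)=K[h,h]+O(t_n^{k-1})
\]
uniformly in $h$. Substituting the estimates gives a randomized estimator of $K[h,h]$ with uniform error $O_p\{n^{-1/2+1/(k+1)}\}$. By Theorem~\ref{th:minimax}(b), $\omega_n(r_n)$ is at most of this order.

Since $k$ is arbitrary, \eqref{eq:scale} gives $\omega_n(\infty)=O(n^{-1/2+\eta})$ for every $\eta>0$. So there are kernels with cut error $O(n^{-1/2+\eta})$ and norm $O(n^{1/2+\eta})$. Taking $\eta$ small gives the bound on $N$. \qed

\subsection*{S5. Proofs for Section~\ref{sec:examples}}

Constants here may depend on the parameters of the example.

\paragraph{Proof of Proposition~\ref{pro:sob}.}
Put $\vartheta=2\sigma/d$, so that the weights are of order $j^{-\vartheta}$. They are bounded, and Bessel's inequality gives Assumption~\ref{as:diff} with $\delta(r)\le Cr$. Truncating \eqref{eq:sob} at $J$ terms gives a kernel with
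\[
\|K-\Gamma\|_{(r)}\le C\min(r^2,1)J^{-\vartheta},\qquad\|\Gamma\|^2\le C\sum_{j\le J}j^{-2\vartheta}.
\]
For $\vartheta\ge1/2$, this shows that $N(\epsilon)$ grows at most logarithmically, and Theorem~\ref{th:free}(b) applies.

Now let $\vartheta<1/2$ and $n^{-1/2}\le r\le1$. Taking $J=\lceil(nr^2)^2\rceil$ gives $\omega_n(r)\le Cr^2J^{-\vartheta}$. For the reverse bound, let $c_1$ be a small constant and put
\[
f_j(1,y)=c_1rJ^{-1/2}e_j(y)/\bar\nu_1(y),\qquad f_j(0,y)=0,\qquad j\le J.
\]
These functions lie in $\cH$, and $\sum f_j^2\le Cc_1^2r^2$. Their Gram matrix in $L_2(\mu)$ has operator norm at most $Cc_1^2r^2/J$, and hence Frobenius norm at most $1/n$. Proposition~\ref{pro:test} now gives
\[
\omega_n(r)\asymp r^2J^{-\vartheta},\qquad\text{that is,}\qquad n^{1/2}\omega_n(r)\asymp r^{2-4\vartheta}n^{1/2-2\vartheta}.
\]
For $r<n^{-1/2}$, we have $\omega_n(r)\le C/n$. All the claims follow from Theorem~\ref{th:free}(a). \qed

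\paragraph{Proof of Proposition~\ref{pro:chi}.}
The function $\bar u$ is bounded, and $|u_h(k,j)|\le C\{|h(0,j)|+|h(1,j)|\}$. Thus
\[
\delta(r)^2\le C\sum_jj^{-\alpha_N}\min(1,r^2j^\alpha)\to0\qquad(r\to0).
\]
Let $J=\lceil n^{1/(2\alpha-\alpha_N-1/2)}\rceil$. Truncating \eqref{eq:chi} at $J$ gives cut error at most $CJ^{1-\alpha}$ and kernel norm at most $CJ^{\alpha-\alpha_N+1/2}\le CnJ^{1-\alpha}$. The zero kernel gives $\omega_n(r)\le Cr^2$. This proves the upper bound.

For the lower bound, let $t^2=c_1\min(1,r^2J^{\alpha-1})$ with $c_1$ small. For $J\le l<2J$, choose $f_l$ supported on $\{(0,2l),(0,2l+1)\}$, with $\int f_l\,d\bar\nu=0$ and $\|f_l\|_\infty=t$. The supports are disjoint, and $(\sum f_l^2)^{1/2}\in\Theta_r$. Since $\|f_l\|_\mu^2\asymp t^2J^{\alpha_N-2\alpha}$, the Gram matrix has Frobenius norm at most $Ct^2J^{\alpha_N-2\alpha+1/2}\le1/n$. Finally, $\sum_lK[f_l,f_l]\asymp t^2J^{1-\alpha}$. Proposition~\ref{pro:test} gives the lower bound.

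The exponent $(\alpha-1)/(2\alpha-\alpha_N-1/2)$ exceeds $1/2$ exactly when $\alpha_N>3/2$. Theorem~\ref{th:free}(a) gives the claims about \eqref{eq:chi}.

The functional $\sum_j\{\nu_1(j)^{1/2}-\nu_0(j)^{1/2}\}^2$ is smooth in $h$ for the supremum norm. For $f$ supported on $k=0$, its curvature is $\frac14\sum_j\{\bar\nu_1(j)\bar\nu_0(j)\}^{1/2}f(0,j)^2$. The same functions $f_l$ therefore give $\omega_n(\infty)\ge J^{1-\alpha}/C$. When $\alpha_N<3/2$, this is incompatible with the conclusion of Theorem~\ref{th:smooth}. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{J. Econometrics} 113, 231--263.

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 787--803.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

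Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chen, S. and Cui, Y. (2026). Efficient learning using U-statistics with a valid instrumental variable. arXiv:2612.01415.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity} 6, 290--323.

Fan, J. (1991). On the estimation of quadratic functionals. \emph{Ann. Statist.} 19, 1273--1294.

Grothendieck, A. (1953). R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques. \emph{Bol. Soc. Mat. S\~ao Paulo} 8, 1--79.

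Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.

Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Rev. Econ. Stud.} 64, 555--574.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 237--323.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, 211--249. Springer.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

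Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Samorodnitsky, A. (2016). On the entropy of a noisy function. \emph{IEEE Trans. Inform. Theory} 62, 5446--5464.

Tang, Y., Ma, Y. and Zhao, J. (2025). Complier general causal effect in randomized controlled trials with one-sided noncompliance. arXiv:2510.14142.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proc. Natl. Acad. Sci. USA} 113, 12673--12678.

\endgroup
\end{document}
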